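\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\val}{\mathsf{val}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Conjecture}{Conjecture}
\newtheorem{Remark}{Remark}

\title{Almost all large $0/1$ absorbing games have irrational values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often is the limit value of an absorbing game with rational data irrational? We prove that, among the $n\times n$ games with entries in $\{0,1,0^*,1^*\}$, the proportion with a rational limit value is exponentially small in $n$. More generally, draw the entries independently from a fixed, finitely supported law on rational data, and let $q$ and $w$ be the absorption probability and the absorbing payoff of an entry. If the possible pairs $(qw,q)$ lie on a line, the limit value is rational with probability tending to one. Otherwise, with probability tending to one, its algebraic degree is at least $c\log n/(\log\log n)^2$. A similar dichotomy holds at each fixed rational discount rate.
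\end{abstract}

\section{Introduction}

The first rational absorbing games with an irrational limit value were found by Oliu-Barton \cite{OB23}, almost fifty years after the model was introduced. It is now known which numbers can occur: the limit values of rational $n\times n$ absorbing games are the real algebraic numbers of degree at most $n$ \cite{OB21,AC26}. The examples behind these results are built for the purpose. They do not tell us whether irrationality needs a special design, or whether it should be expected of a game taken at random.

We show that it should be expected, even when all payoffs and transition probabilities are $0$ or $1$, provided the players have many actions. For games whose entries are drawn independently from a fixed finite set of rational data, we find exactly when the value is typically rational. In all other cases the algebraic degree of the value tends to infinity in probability.

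\paragraph{The Big Match.}
The game solved by Blackwell and Ferguson \cite{BF68} is
\[
\begin{bmatrix} 1^*&0^*\\ 0\phantom{^*}&1\phantom{^*}\end{bmatrix}.
\]
At each stage Player 1, who maximizes, picks a row, and Player 2 picks a column. The selected entry is the stage payoff. If it carries a star, it is also the payoff at every later stage. The limit value is $1/2$. There are $4^{n^2}$ games of size $n\times n$ written with the same four symbols, and our first theorem estimates how many of them have a rational limit value.

\paragraph{Absorbing games.}
In general, each pair of actions $(i,j)$ has a stage payoff $g_{ij}$, an absorption probability $q_{ij}$, and a payoff $w_{ij}$ that is received at all later stages if absorption occurs. The game is rational if all these numbers are. For $\la\in(0,1]$, let $v_\la$ be the value when stage $t$ has weight $\la(1-\la)^{t-1}$ \cite{shapley53}. The limit value $v_0:=\lim_{\la\to0}v_\la$ exists by \cite{kohlberg74}.

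\paragraph{Literature.}
The note \cite{OB23} gives examples of degrees $2$ and $3$. Oliu-Barton and Vigeral \cite{OBV23} obtained games of size $n$ and degree $n$ for every $n$, and Asadi and Chatterjee \cite{AC26} realized every real algebraic number of degree $n$ in that size. For random matrix games, the size of the value and of the optimal supports is studied in \cite{BE98,J04,CM26,Z26}. The arithmetic question does not arise there, since a rational matrix game has a rational value.

The closest arithmetic results concern the characteristic polynomial of a random integer matrix. With high probability it has no rational root \cite{BVW10} and no factor of low degree \cite{OW}. Eberhard \cite{E22} proved that it is irreducible for special laws and, under the extended Riemann hypothesis, for all nontrivial finitely supported laws. Our problem differs in two ways. First, our polynomial $\det(A-zB)$ is not monic, so its possible rational roots are too numerous for the union bounds of \cite{BVW10,OW}. Second, the determinant is taken on a submatrix that the players select, among exponentially many, after seeing all the entries.

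We borrow several methods. The net arguments follow Rudelson and Vershynin \cite{RV08}. The comparison of random rows with sparser ones goes back to Hal\'asz \cite{H77} and to Kahn, Koml\'os and Szemer\'edi \cite{KKS95}; see also \cite{TV06}, and \cite{M10,E22} for finite fields. We need a version of it for products of finite fields of exponential size. Averaging over exponentially large primes comes from Breuillard and Varj\'u \cite{BV19}. We combine it with an elementary sieve and use no unproved hypothesis.

\section{Main result}

\begin{Theorem}\label{t1}
There is $c>0$ such that, for all large $n$, the proportion of $n\times n$ games with entries in $\{0,1,0^*,1^*\}$ whose limit value is rational lies between $4^{-n}$ and $e^{-cn}$.
\end{Theorem}

For the general statements, fix a rational $\la\in[0,1]$, where $\la=0$ stands for the limit value. Fix also a probability $\rho$ on a finite set of rational triples $(g,q,w)$ with $q\in[0,1]$. Consider the $n\times n$ absorbing game whose entries are independent with law $\rho$. To each triple associate the point
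\begin{equation}\label{ab}
(a,b):=\big(\la g+(1-\la)qw,\ \la+(1-\la)q\big)\in\QQ^2 .
\end{equation}
We say that $(\rho,\la)$ is \emph{collinear} if the points obtained from the support of $\rho$ lie on one affine line. We write $\deg$ for the algebraic degree over $\QQ$.

\begin{Theorem}\label{t2}
Suppose that $(\rho,\la)$ is not collinear. There is $c=c(\rho,\la)>0$ such that, for all large $n$ and all integers $1\le d\le c\log n/(\log\log n)^2$,
\[
\PP(\deg v_\la\le d)\le \exp\Big(-\frac{c\,n}{d\log(2d)}\Big).
\]
\end{Theorem}

\begin{Theorem}\label{t3}
Suppose that $(\rho,\la)$ is collinear. There is $c=c(\rho,\la)>0$ such that $\PP(v_\la\in\QQ)\ge1-e^{-cn}$ for all large $n$.
\end{Theorem}

\begin{Remark}
For the limit value of a matrix with stars, Theorem \ref{t2} applies exactly when $\rho$ gives positive probability to an unstarred entry and to two different starred payoffs.
\end{Remark}

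\begin{Remark}
Against a stationary strategy with rational probabilities, the opponent faces a rational Markov decision process, whose value is rational. So, under the assumption of Theorem \ref{t2}, it is exponentially unlikely that either player has an optimal strategy of this kind.
\end{Remark}

For fixed $d$, the exponential decay in Theorem \ref{t2} is of the right order, as Theorem \ref{t1} shows. We do not expect the range of $d$ to be optimal. Since optimal strategies in random matrix games use about half of the actions \cite{J04,Z26}, we propose the following.

\begin{Conjecture}
If $(\rho,\la)$ is not collinear, then $\frac1n\deg v_\la\to\frac12$ in probability.
\end{Conjecture}

\section{Proofs}

\subsection{Notation and useful known results}

The letters $c$ and $C$ denote positive constants that depend only on $(\rho,\la)$ and may change from line to line. Numbered constants are fixed, and $n$ is always large. We write $\|\cdot\|$ for the Euclidean and operator norms, $\one$ for the vector of ones, and $M_{ST}$ for the submatrix of $M$ with rows in $S$ and columns in $T$.

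Let $A=(a_{ij})$ and $B=(b_{ij})$ be given by \eqref{ab}, so that $B\ge0$. The auxiliary matrix of \cite{AOB19,OB23} is
\[
W(z):=A-zB .
\]

\begin{Lemma}\label{zero}
For every absorbing game and every $\la\in[0,1]$, $\val\, W(v_\la)=0$.
\end{Lemma}
\pf For $\la>0$, subtract $v_\la$ from both sides of Shapley's equation
$v_\la=\val\big(\la g_{ij}+(1-\la)(q_{ij}w_{ij}+(1-q_{ij})v_\la)\big)_{ij}$.
The case $\la=0$ follows by continuity of $\val$. \eop

\begin{Lemma}\label{snow}
Let $M$ be a real matrix with $\val\, M=0$. There are optimal strategies $x,y$ and sets $S,T$ of equal size, containing their supports, such that
\[
x_S^\top M_{ST}=0,\qquad M_{ST}\,y_T=0,\qquad \adj(M_{ST})=\sigma\, y_Tx_S^\top\quad\text{with }\sigma\neq0 .
\]
\end{Lemma}
\pf By Shapley and Snow \cite{SS50}, there are optimal $x,y$ supported on a square submatrix such that $\sigma:=\one^\top\adj(M_{ST})\one\neq0$, $\det M_{ST}=\sigma\,\val\,M$, $\sigma x_S^\top=\one^\top\adj(M_{ST})$ and $\sigma y_T=\adj(M_{ST})\one$. Here the determinant is zero. So the adjugate has rank one, and its products with $M_{ST}$ vanish. \eop

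We call $(S,T)$ a \emph{kernel}. Besides the Hoeffding and Berry--Esseen inequalities, we use three standard facts.
\begin{itemize}
\item An $n\times n$ matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.4.5]{V18}.
\item (Odlyzko's lemma; see \cite[Lemma 4.3]{E22}.) Suppose a random vector over a field has independent coordinates, none with an atom of mass greater than $1-\theta$. Then it lies in a given subspace of codimension $j$ with probability at most $(1-\theta)^j$. Indeed, on that subspace $j$ of the coordinates are determined by the others.
\item (Mignotte \cite{Mi74}.) If $\varphi$ divides $f\neq0$ in $\ZZ[z]$, their coefficient vectors satisfy $\|\varphi\|_1\le2^{\deg\varphi}\|f\|$.
\end{itemize}

\subsection{Proof of Theorem \ref{t1}}

If every entry of the first row is $1^*$, the value is $1$. This gives the lower bound. For $\la=0$, the four symbols give the points $(0,0)$, $(0,1)$ and $(1,1)$, which are not on a line. So the upper bound is the case $d=1$ of Theorem \ref{t2}. \eop

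\subsection{Proof of Theorem \ref{t2}}

Write $v=v_\la$. Multiplying $W$ by a fixed positive integer, we may assume that $a$ and $b$ take integer values. Since $(\rho,\la)$ is not collinear, $\bar b:=\EE b>0$. Put $z_0:=\EE a/\bar b$. For the same reason the entries of $W(z_0)$, which are centered, have positive variance.

By Lemmas \ref{zero} and \ref{snow}, $v$ is a root of $\det W_{ST}(z)$ for some kernel $(S,T)$. We proceed in seven steps. Steps 1--3 show that, once all rows but a suitable one are known, only $e^{o(n)}$ candidates for the kernel remain. Steps 4--6 show that, for each candidate, the last row is very unlikely to produce a suitable root of low degree. Step 7 is a union bound.

\subsubsection*{Step 1. Optimal strategies are flat}

\begin{Lemma}\label{basic}
There is $c_1>0$ such that the following holds with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(i)] $\|W(z_0)\|\le C\sqrt n$, $\|B-\bar b\one\one^\top\|\le C\sqrt n$, and every row and column of $B$ has average at least $\bar b/2$.
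\item[(ii)] Let $M$ be $W(z_0)^\top$ or $-W(z_0)$. If $u\ne0$ and $\|u\|_1\le c_1\sqrt n\|u\|$, then at least two coordinates of $Mu$ are at most $-c_1\|u\|$.
\end{itemize}
\end{Lemma}
\pf Part (i) follows from the norm bound and Hoeffding's inequality.

For (ii), first fix a unit vector $u$. Each coordinate $Z$ of $Mu$ is centered, has a fixed positive variance, and satisfies $\EE Z^4\le C$. H\"older's inequality gives $\EE\max(-Z,0)=\frac12\EE|Z|\ge c$. By Cauchy--Schwarz, $\PP(Z\le-c_2)\ge2c_2$ for some constant $c_2>0$. The coordinates are independent, so at least $c_2n$ of them are at most $-c_2$, except with probability $e^{-2c_2^2n}$.

Choose a constant $t\in(0,1)$ such that $\|M\|^2t^2\le c_2^3n/8$ under (i). Moving $u$ by at most $t$ then changes at most $c_2n/2$ coordinates of $Mu$ by more than $c_2/2$. A unit vector with $\|u\|_1\le c_1\sqrt n$ has at most $c_1n$ coordinates larger than $1/\sqrt n$ in absolute value, and the other coordinates have norm at most $\sqrt{c_1}$. If $\sqrt{c_1}\le t/4$, the set of these vectors therefore has a $t$-net of size at most $\binom n{\lfloor c_1n\rfloor}(12/t)^{c_1n}$. For $c_1\le c_2/2$ small enough this is at most $e^{c_2^2n}$, and a union bound over the net concludes. \eop

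A \emph{solution} is a triple $(z,x,y)$ obtained as follows. Take either the whole absorbing game, or the game with one row deleted. Let $z$ be its value at $\la$, and let $x,y$ be optimal in the matrix game formed by the corresponding rows of $W(z)$. We extend $x$ by zero on the deleted row, and define the slacks
\[
r:=-W(z)y\in\RR^n,\qquad s:=W(z)^\top x\in\RR^n .
\]
The payoffs are bounded, so $|z|\le C$ and $|r_l|\le C$ for all $l$. By Lemma \ref{zero}, $s\ge0$, and $r\ge0$ except possibly on the deleted row. Moreover,
\begin{equation}\label{cs}
x_lr_l=0\quad\text{and}\quad y_js_j=0\qquad\text{for all } l,j.
\end{equation}

\begin{Lemma}\label{flat}
There is $C_1\ge1$ such that, on the event of Lemma \ref{basic}, every solution satisfies $\max(|z-z_0|,\|x\|,\|y\|)\le C_1/\sqrt n$.
\end{Lemma}
\pf We have
\begin{equation}\label{shift}
W(z_0)^\top x=s+(z-z_0)B^\top x,\qquad -W(z_0)y=r+(z_0-z)By .
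\end{equation}
If $z\ge z_0$, the first vector is nonnegative, so (ii) gives $\|x\|\le1/(c_1\sqrt n)$. Averaging its coordinates and using (i), we get $(z-z_0)\bar b/2\le C\|x\|$. If $z\le z_0$, the second vector has at most one negative coordinate. In the same way, $\|y\|\le1/(c_1\sqrt n)$ and $(z_0-z)\bar b/2\le C\|y\|+C/n$. In both cases $|z-z_0|\le C/\sqrt n$.

It follows that each vector in \eqref{shift} has at most one coordinate below $-C/\sqrt n$. For $u\in\{x,y\}$, (ii) now shows that either $\|u\|\le1/(c_1\sqrt n)$ or $c_1\|u\|\le C/\sqrt n$. \eop

Call a probability vector \emph{flat} if its norm is at most $C_1/\sqrt n$, and put $\al:=1/(16C_1^2)$. In a flat vector, the coordinates below $1/(2n)$ have total mass at most $1/2$, and those above $4C_1^2/n$ have total mass at most $1/4$. Hence
\begin{equation}\label{many}
\text{a flat vector has at least $\al n$ coordinates in }\Big[\frac1{2n},\frac{4C_1^2}{n}\Big].
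\end{equation}
Also, on the event of Lemma \ref{basic}, for flat $x,y$ and $|z-z_0|\le C_1/\sqrt n$,
\begin{equation}\label{absorb}
\bar b/2\le x^\top By\le2\bar b,\qquad \|W(z)\|\le C\sqrt n .
\end{equation}

\subsubsection*{Step 2. Few actions are degenerate}

Put $\eta:=n^{-1/8}$ and $\ep:=C_2/\log n$, where $C_2$ is a large constant.

\begin{Lemma}\label{tall}
With probability at least $1-e^{-cn}$, the following holds. For every $z$ with $|z-z_0|\le C_1/\sqrt n$, every flat $x$, and $M\in\{W(z),W(z)^\top\}$,
\[
\#\{l:x_l\le\eta/n\}+\#\{j:|(Mx)_j|\le\eta/\sqrt n\}\le(1+\ep)n .
\]
\end{Lemma}
\pf The two choices of $M$ are treated alike, so take $M=W(z)$. We work on the event of Lemma \ref{basic}. Suppose the inequality fails. Let $U=\{l:x_l>\eta/n\}$ and $V=\{j:|(Mx)_j|\le\eta/\sqrt n\}$, so that $|V|>|U|+\ep n$. The vector $u=\sqrt n\,x_U$ is within $\eta$ of $\sqrt n\,x$. By \eqref{absorb},
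\begin{equation}\label{small}
\|W_{VU}(z)\,u\|\le C\eta\sqrt n .
\end{equation}
By \eqref{many}, $u$ belongs to the set of vectors in $\RR^U$ of norm at most $C_1$ with at least $\al n$ coordinates in $[1/(2\sqrt n),4C_1^2/\sqrt n]$. This set contains an $\eta$-net of size at most $(C/\eta)^{|U|}$. Replace $u$ by a point of the net, and $z$ by a point of a grid of step $\eta/\sqrt n$ with at most $C/\eta$ points. Since $\|B\|\le Cn$, \eqref{small} still holds with a larger $C$.

Now fix $U$, $V$, a net point $u$ and a grid point $z$. The coordinates $Z_j$ of $W_{VU}(z)u$ are independent. Apply the Berry--Esseen inequality to the terms of $Z_j$ that come from the $\al n$ coordinates above, conditionally on the other terms. This gives $\PP(|Z_j|\le t)\le C(t+n^{-1/2})$ for all $t\geq 0$, and so $\EE\exp(-Z_j^2/\eta^2)\le C\eta$. By Markov's inequality, \eqref{small} has probability at most $e^{Cn}(C\eta)^{|V|}$. The sum over all choices is at most $e^{Cn}\eta^{\ep n}=e^{(C-C_2/8)n}$, where $C$ does not depend on $C_2$. \eop

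Let $\mathcal E$ be the intersection of the events of Lemmas \ref{basic} and \ref{tall}. Given a solution, call row $l$ \emph{degenerate} if $x_l\le\eta/n$ and $|r_l|\le\eta/\sqrt n$. Define degenerate columns likewise, with $y$ and $s$. Add the inequality of Lemma \ref{tall} for $(x,W(z)^\top)$ to the one for $(y,W(z))$. By \eqref{cs}, each of the $2n$ actions is counted at least once, and degenerate actions are counted twice. Hence
\begin{equation}\label{degen}
\text{on $\mathcal E$, every solution has at most $2\ep n$ degenerate actions.}
\end{equation}

\subsubsection*{Step 3. A short list of kernels}

For each $i$, select a solution $(\hat v,\hat x,\hat y)$ of the game without row $i$, by a rule that does not look at that row. Put
\[
S_i:=\{l:\hat x_l>\eta/n\},\qquad T_i:=\{j:\hat y_j>\eta/n\}.
\]
Let $\mathcal L_i$ be the list of all pairs $(S,T)$ such that
\[
i\in S,\qquad |S|=|T|\ge\al n,\qquad |S\triangle S_i|+|T\triangle T_i|\le5\ep n .
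\]
This list is independent of row $i$, and
\begin{equation}\label{list}
|\mathcal L_i|\le\sum_{j\le5\ep n}\binom{2n}{j}\le\exp\Big(\frac{Cn\log\log n}{\log n}\Big).
\end{equation}

\begin{Lemma}\label{stable}
On $\mathcal E$, there are $i$ and $(S,T)\in\mathcal L_i$ such that $\det W_{ST}(z)$ is a nonzero polynomial vanishing at $v$, and at least $\al n$ of the cofactors of $W_{ST}(v)$ along row $i$ are nonzero.
\end{Lemma}
\pf Apply Lemma \ref{snow} to $W(v)$. This gives a solution $(v,x,y)$, with slacks $r,s\geq 0$, and a kernel $(S,T)$. By Lemma \ref{flat} and \eqref{many}, $|S|\ge\al n$ and we can choose $i$ with $0<x_i\le C/n$. The cofactors along row $i$ are the numbers $\sigma x_iy_j$, $j\in T$, and at least $\al n$ of them are nonzero. The determinant vanishes at $v$. Its derivative there is $-\sigma x^\top By$, which is nonzero by \eqref{absorb}.

It remains to compare $(S,T)$ with $(S_i,T_i)$. Let $\hat r,\hat s$ be the slacks of the solution $(\hat v,\hat x,\hat y)$ selected for $i$. Since $W(\hat v)-W(v)=(v-\hat v)B$,
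\begin{align*}
\hat s\cdot y+\hat x\cdot r&=(v-\hat v)\,\hat x^\top By,\\
s\cdot\hat y+\sum_{l\ne i}x_l\hat r_l+(v-\hat v)\,x^\top B\hat y&=-x_i\hat r_i\le C/n .
\end{align*}
The first line and \eqref{absorb} show that $v\ge\hat v$. So all terms on the left of the second line are nonnegative, and $v-\hat v\le C/n$. Therefore
\begin{equation}\label{cross}
\sum_j(\hat s_jy_j+s_j\hat y_j)+\sum_{l\ne i}(\hat x_lr_l+x_l\hat r_l)\le C/n,
\end{equation}
and all the products in \eqref{cross} are nonnegative.

Let $l\ne i$ be a row that is degenerate for neither solution. If $l\in S_i\setminus S$, then $\hat x_l>\eta/n$, and $x_l=0$ forces $r_l>\eta/\sqrt n$. If $l\in S\setminus S_i$, then $r_l=0$ forces $x_l>\eta/n$, and $\hat x_l\le\eta/n$ forces $\hat r_l>\eta/\sqrt n$. In both cases $l$ contributes more than $\eta^2n^{-3/2}$ to \eqref{cross}. The same argument applies to columns. With \eqref{degen}, we obtain
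\[
|S\triangle S_i|+|T\triangle T_i|\le4\ep n+1+Cn^{3/4}\le5\ep n .
\]
Thus $(S,T)\in\mathcal L_i$. \eop

\subsubsection*{Step 4. Fourier estimates in finite quotients of $\ZZ[z]$}

In Steps 4--6, $k$ is a large integer, and $X\in\ZZ[z]^k$ has independent coordinates distributed as $a-zb$. We compare $X$ with a sparse vector $Y\in\ZZ[z]^k$. Its coordinates are independent, take each of the values $1,-1,z,-z$ with probability $\tau\le1/16$, and are $0$ otherwise.

A \emph{place} is a maximal ideal $\mm=(p,D)$ of $\ZZ[z]$, where $p$ is a prime and $D$ is monic and irreducible modulo $p$. Its degree is $\deg D$, and its residue field is $F_\mm$. \emph{We only consider places with $p\ge e^{\sqrt k}$.} For a finite set $I$ of places, let $G_I:=\prod_{\mm\in I}F_\mm$, which is a quotient ring of $\ZZ[z]$. For $I=\emptyset$ it is the zero ring.

Let $G=G_I$ and $\widehat G:=\mathrm{Hom}(G,\RR/\ZZ)$. Write $\langle t\rangle$ for the distance from $t$ to $\ZZ$. For $u\in G^k$ and $\chi\in\widehat G$, define
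\[
|\chi|_u^2:=\sum_{j=1}^k\big(\langle\chi(u_j)\rangle^2+\langle\chi(zu_j)\rangle^2\big),\qquad
Z_u(t):=\sum_{\chi\in\widehat G}e^{-t|\chi|_u^2}.
\]
The function $|\cdot|_u$ is symmetric and satisfies the triangle inequality. Put
\[
\mu(u):=\PP(X\cdot u=0),\qquad \nu(u):=\PP(Y\cdot u=0).
\]

\begin{Lemma}\label{fourier}
There is $\kappa=\kappa(\rho,\la)>0$ such that, for all such $G$ and $u$,
\[
\big||G|\mu(u)-1\big|\le Z_u(\kappa)-1,\qquad Z_u(80\tau)\le|G|\nu(u)\le Z_u(16\tau).
\]
\end{Lemma}
\pf We use the bounds $8\langle t\rangle^2\le1-\cos2\pi t\le20\langle t\rangle^2$, and the inversion formula $|G|\mu(u)=\sum_\chi\EE e^{2\pi\mathrm i\chi(X\cdot u)}$, in which each term is a product over the coordinates.

Let $(a',b')$ be an independent copy of $(a,b)$. Since $(\rho,\la)$ is not collinear, the possible values of $(a-a',b-b')$ generate a lattice containing $m_0\ZZ^2$, for some integer $m_0\ge1$. So there is $\kappa>0$ such that, for all $t,t'\in\RR/\ZZ$,
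\[
\big|\EE e^{2\pi\mathrm i(at-bt')}\big|^2\le1-8\,\EE\langle(a-a')t-(b-b')t'\rangle^2\le e^{-2\kappa(\langle m_0t\rangle^2+\langle m_0t'\rangle^2)} .
\]
The term of index $\chi$ thus has modulus at most $e^{-\kappa|m_0\chi|_u^2}$. For large $k$, multiplication by $m_0$ permutes $\widehat G\setminus\{0\}$. This proves the first claim.

For $Y$, the factor of one coordinate is $1-\omega$, where $\omega=2\tau(2-\cos2\pi t-\cos2\pi t')\le1/2$. It lies between $e^{-2\omega}$ and $e^{-\omega}$, which proves the second claim. \eop

\begin{Lemma}\label{dich}
For each integer $L\ge1$ there are $\tau\in(0,\min(1/16,\kappa/160)]$ and $K$, independent of $k$ and $G$, such that every $u\in G^k$ satisfies one of the following.
\begin{itemize}
\item[(a)] $\nu(u)\ge L\mu(u)$.
\item[(b)] There are a subgroup $H$ of $\widehat G$ and a set $U$ of at most $K$ indices such that $\mu(u)\le2|H|/|G|$, and $\chi(u_j)=\chi(zu_j)=0$ for all $\chi\in H$ and $j\notin U$.
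\end{itemize}
\end{Lemma}
\pf Choose $R$ with $e^{-\kappa R^2/2}\le1/(2L)$. Then choose $\tau$ in the stated range with $e^{-80\tau(17LR)^2}\ge1/2$. Let $\mathcal B=\{\chi:|\chi|_u\le R\}$, and let $H$ be the subgroup generated by $\mathcal B$. Since $80\tau\le\kappa/2$, Lemma \ref{fourier} gives
\begin{equation}\label{split}
|G|\mu(u)\le Z_u(\kappa)\le|\mathcal B|+\frac{Z_u(80\tau)}{2L}\le|\mathcal B|+\frac{|G|\nu(u)}{2L}.
\end{equation}

Suppose that some $\chi\in H$ has $|\chi|_u>16LR$. Write it as a sum of elements of $\mathcal B$. For each $t=1,\dots,4L$, some partial sum $\chi_t$ satisfies $(4t-1)R<|\chi_t|_u\le4tR$. The sets $\chi_t+\mathcal B$ are disjoint, and $|\cdot|_u\le17LR$ on them. Hence $|G|\nu(u)\ge Z_u(80\tau)\ge2L|\mathcal B|$, and \eqref{split} gives (a).

So if (a) fails, then $|\chi|_u\le16LR$ on $H$. Also, \eqref{split} then gives $|G|\mu(u)\le2|\mathcal B|\le2|H|$. Let $U$ be the set of $j$ such that $H$ does not annihilate both $u_j$ and $zu_j$. If $H$ does not annihilate an element $\gamma\in G$, then $\cos2\pi\chi(\gamma)$ has average zero over $\chi\in H$, so $\langle\chi(\gamma)\rangle^2$ has average at least $1/20$. Averaging $|\chi|_u^2$ over $H$ gives $|U|\le20(16LR)^2=:K$. \eop

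\subsubsection*{Step 5. The cofactors are unstructured}

Let $W'$ be a $(k-1)\times k$ matrix whose rows $X_1,\dots,X_{k-1}$ are independent copies of $X$, also independent of $X$. Let $N\in\ZZ[z]^k$ be the vector of its signed maximal minors. Then $W'N=0$, and
\[
f:=X\cdot N
\]
is the determinant of $W'$ completed by the row $X$.

Call a place $\mm$ \emph{admissible} if $N$ has at least $\al k$ nonzero coordinates modulo $\mm$. Call a number $\xi$ admissible if $N(\xi)$ has at least $\al k$ nonzero coordinates. Both notions depend only on $W'$. Given $\beta>0$, call $u\in G^k$ \emph{unstructured} if $|\chi|_u^2>\beta k$ for all $\chi\ne0$.

The constant $\Lambda$ in the next lemma is arbitrary. This will allow a union bound over all submatrices of the game.

\begin{Lemma}\label{unstr}
For every $\Lambda>0$ there are $\beta,\delta>0$, with $2\delta\le\kappa\beta$, such that for large $k$ the following holds with probability at least $1-e^{-\Lambda k}$. For every set $I$ of admissible places with $|G_I|\le e^{\delta k}$, the image of $N$ in $G_I^k$ is unstructured.
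\end{Lemma}
\pf Take $L$ large and $\beta\le1/9$ small, both in terms of $\Lambda$ only. Take $\tau$ and $K$ from Lemma \ref{dich}, and put $\delta:=\tau\beta/2$.

A set $I$ with $|G_I|=\prod_pp^{e_p}$ is determined by one monic polynomial of degree $e_p$ modulo each $p$, and there are $|G_I|$ such choices. So at most $e^{2\delta k}$ sets $I$ satisfy $|G_I|\le e^{\delta k}$.

If the conclusion fails, it fails for an inclusion-minimal set $I$, which is nonempty. Fix $I$ and some $\mm\in I$. Write $G=G_I=G'\times F_\mm$, and write $u=(u',u'')$ for the image of $N$. We bound the probability that all places of $I$ are admissible, $u'$ is unstructured, and $u$ is not. Lemma \ref{dich} leaves three cases.

\medskip\noindent\emph{Case 1: $u$ satisfies (a).}
Fix an unstructured $u'\in(G')^k$. By Lemma \ref{fourier} and the choice of $\delta$,
\begin{equation}\label{prime}
\max\big(\mu(u'),\nu(u')\big)\le\frac{1+|G'|e^{-16\tau\beta k}}{|G'|}\le\frac2{|G'|}.
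\end{equation}
For a hyperplane $V=(u'')^\perp$ of $F_\mm^k$, let $\Omega_V$ be the set of vectors in $\ZZ[z]^k$ that are orthogonal to $u'$ and whose reduction modulo $\mm$ lies in $V$. The numbers
\[
\mu_V:=\PP(X\in\Omega_V)=\mu(u',u''),\qquad \nu_V:=\PP(Y\in\Omega_V)=\nu(u',u'')
\]
depend on $u''$ only through $V$. Say that $k-1$ vectors form a \emph{$V$-basis} if they lie in $\Omega_V$ and their reductions form a basis of $V$. As $\mm$ is admissible, $W'$ has rank $k-1$ modulo $\mm$. So in the present case its rows form a $V$-basis for some $V$ with $\nu_V\ge L\mu_V$.

Fix such a $V$. Let $k'=\lfloor k/2\rfloor$, and let $Y_1,\dots,Y_{k'}$ be copies of $Y$, independent of each other and of $W'$. A coordinate of $Y$ has no atom of mass greater than $1-2\tau$ in $F_\mm$. By Odlyzko's lemma, the reduction of $Y$ lies in a given subspace of dimension less than $k'$ with probability at most $e^{-\tau k}$. This is at most $\nu_V/2$, since $\nu_V\ge1/|G|\ge e^{-\delta k}$. Hence, with probability at least $(\nu_V/2)^{k'}$, the vectors $Y_l$ lie in $\Omega_V$ and have linearly independent reductions.

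If this happens and the rows of $W'$ form a $V$-basis, then some $k'$ of those rows can be exchanged for the $Y_l$ to give another $V$-basis. The discarded rows still lie in $\Omega_V$. Let $E_V$ be the event that $Y_1,\dots,Y_{k'},X_{k'+1},\dots,X_{k-1}$ form a $V$-basis. By symmetry and independence,
\[
\PP(\text{the rows of $W'$ form a $V$-basis})\,(\nu_V/2)^{k'}\le2^k\mu_V^{k'}\,\PP(E_V).
\]
The events $E_V$ are disjoint, and each implies that all its $k-1$ vectors are orthogonal to $u'$. By \eqref{prime}, $\sum_V\PP(E_V)\le(2/|G'|)^{k-1}$. Summing over $V$, and then over the at most $|G'|^k$ vectors $u'$, we find that Case 1 has probability at most
\[
|G|\,4^k(2/L)^{k'} .
\]

\medskip\noindent\emph{Case 2: $u$ satisfies (b) with $H=\{0\}$.}
Since $W'N=0$, a given $u$ is the image of $N$ with probability at most $\mu(u)^{k-1}\le(2/|G|)^{k-1}$. We count the vectors $u$ that are not unstructured. Fix $\chi\ne0$. If $|\chi|_u^2\le\beta k$, then $\langle\chi(u_j)\rangle\le\sqrt{2\beta}$ for at least $k/2$ indices $j$. The image of $\chi$ is a subgroup of $\RR/\ZZ$ of order at least $e^{\sqrt k}$. So the proportion of $\gamma\in G$ with $\langle\chi(\gamma)\rangle\le\sqrt{2\beta}$ is at most $3\sqrt\beta$. Summing over $\chi$, Case 2 has probability at most
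\[
|G|\cdot2^k(3\sqrt\beta)^{k/2}|G|^k\cdot(2/|G|)^{k-1}\le|G|^2\,4^k(3\sqrt\beta)^{k/2}.
\]

\medskip\noindent\emph{Case 3: $u$ satisfies (b) with $H\ne\{0\}$.}
Let $z$ act on $\widehat G$ by $(z\chi)(\gamma)=\chi(z\gamma)$. For $j\notin U$, the element $u_j$ is annihilated by $H+zH$.

We claim that $zH\not\subset H$. Otherwise the annihilator of $H$ would be a proper ideal of $G$. The $u_j$, $j\notin U$, would then all vanish at one place of $I$, contradicting admissibility since $K<\al k$. All prime factors of $|G|$ are at least $e^{\sqrt k}$, so the claim gives $|H+zH|\ge e^{\sqrt k}|H|$. For given $H$ and $U$, the probability is thus at most
\[
|G|^K\Big(\frac{|G|}{e^{\sqrt k}|H|}\Big)^k\Big(\frac{2|H|}{|G|}\Big)^{k-1}\le|G|^{K+1}2^ke^{-k^{3/2}} .
\]
There are at most $(k+1)^K$ sets $U$. Each subgroup of $\widehat G$ is generated by at most $\delta\sqrt k$ elements, because each new generator multiplies the order by at least $e^{\sqrt k}$. So there are at most $e^{\delta^2k^{3/2}}$ subgroups $H$. As $\delta<1/2$, Case 3 has probability at most $e^{-k^{3/2}/2}$ for large $k$.

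\medskip
Add the three bounds and sum over $I$. Since $\delta\le1$, the total is at most
\[
e^{4k}\Big(4^k(2/L)^{k'}+4^k(3\sqrt\beta)^{k/2}+e^{-k^{3/2}/2}\Big),
\]
which is at most $e^{-\Lambda k}$ for suitable $L$ and $\beta$ and large $k$. \eop

From now on $\Lambda:=2/\al$. We call $W'$ \emph{good} if it satisfies the conclusion of Lemma \ref{unstr}. Let $\PP_X$ denote probability over the last row, with $W'$ fixed. If $W'$ is good and $I$ is a set of admissible places with $|G_I|\le e^{\delta k}$, then Lemma \ref{fourier} gives
\begin{equation}\label{equi}
\big|\,|G_I|\,\PP_X(f\in\mm\text{ for all }\mm\in I)-1\,\big|\le|G_I|e^{-\kappa\beta k}\le e^{-\delta k}.
\end{equation}

\subsubsection*{Step 6. The sieve}

A root of degree at most $d$ forces $f$ to vanish at a place of degree at most $d$ above nearly every prime. We use \eqref{equi} to show that this is unlikely.

\begin{Lemma}\label{sieve}
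There is $c_3>0$ such that, for large $k$, every good $W'$ and every integer $1\le d\le\log k$,
\[
\PP_X(f\ne0\text{ and $f$ has an admissible root of degree}\le d)\le\exp\Big(-\frac{c_3k}{d\log(2d)}\Big).
\]
\end{Lemma}
\pf Put $h:=1+\log d$, and let $m$ be the least odd integer with $m\ge10h$. Put $P:=\exp(\delta k/(4md))$, so that $P\ge e^{\sqrt k}$ for large $k$. Let $\mathcal P$ be the set of primes in $[P,2P]$. By Chebyshev's estimate, $|\mathcal P|\ge cP/\log P$.

For $p\in\mathcal P$, let $\mathcal A_p$ be the set of admissible places $(p,D)$ of degree at most $d$. There are at most $p^j/j$ monic irreducible polynomials of degree $j$ modulo $p$, so
\begin{equation}\label{mass}
\sum_{\mm\in\mathcal A_p}\frac1{|F_\mm|}\le h .
\end{equation}
As in Brun's pure sieve, define
\[
\Phi_p:=\sum_{I\subset\mathcal A_p,\ |I|\le m}(-1)^{|I|}\,1_{\{f\in\mm\text{ for all }\mm\in I\}},\qquad
\Phi:=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\Phi_p .
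\]
If $f$ lies in no place of $\mathcal A_p$, then $\Phi_p=1$. If it lies in exactly $t\ge1$ of them, then $\Phi_p=-\binom{t-1}m\le0$.

\medskip\noindent\emph{The average $\Phi$ is rarely small.}
Let $\theta_p:=\sum_{I\subset\mathcal A_p,\,|I|\le m}(-1)^{|I|}/|G_I|$. By Bonferroni's inequality and \eqref{mass},
\[
\theta_p\ge\prod_{\mm\in\mathcal A_p}\Big(1-\frac1{|F_\mm|}\Big)-\frac{h^{m+1}}{(m+1)!}\ge e^{-2h}-\Big(\frac e{10}\Big)^{10h}\ge\frac{e^{-2h}}2 .
\]
Since $(2P)^{2md}\le e^{\delta k}$, estimate \eqref{equi} applies to any set of at most $2m$ places from $\bigcup_p\mathcal A_p$. Also, $\sum_{I\subset\mathcal A_p}1/|G_I|\le e^h$. So, for distinct $p,p'\in\mathcal P$,
\begin{gather*}
|\EE_X\Phi_p-\theta_p|\le e^{h-\delta k},\qquad |\EE_X\Phi_p\Phi_{p'}-\theta_p\theta_{p'}|\le e^{2h-\delta k},\\
\EE_X\Phi_p^2\le\sum_{I,I'\subset\mathcal A_p}\frac2{|G_{I\cup I'}|}=2\prod_{\mm\in\mathcal A_p}\Big(1+\frac3{|F_\mm|}\Big)\le2e^{3h}.
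\end{gather*}
Recall that $e^h\le e\log k$ and $e^{\sqrt k}\le P\le e^{\delta k}$. It follows that $\EE_X\Phi\ge e^{-2h}/4$, and that the variance of $\Phi$ is at most $Ce^{3h}(\log P)/P$. By Chebyshev's inequality, for large $k$,
\begin{equation}\label{cheb}
\PP_X\big(\Phi\le e^{-2h}/8\big)\le Ce^{7h}(\log P)/P\le P^{-1/2}.
\end{equation}

\medskip\noindent\emph{An admissible root of low degree makes $\Phi$ small.}
Suppose that $f\neq0$ has an admissible root $\xi$ of degree at most $d$. Let $\varphi\in\ZZ[z]$ be its primitive minimal polynomial, which divides $f$ in $\ZZ[z]$. The polynomials $f$ and $N_j$ have degree at most $k$ and coefficients of size at most $e^{Ck\log k}$. By Mignotte's bound, so does $\varphi$. For each $j$ with $N_j(\xi)\ne0$, the resultant of $\varphi$ and $N_j$ is a nonzero integer of size at most $e^{Ck^2\log k}$. Hence at most $k^4$ primes divide one of these resultants or the leading coefficient of $\varphi$.

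Let $p\in\mathcal P$ be any other prime, and let $D$ be a monic irreducible factor of $\varphi$ modulo $p$. The place $\mm=(p,D)$ has degree at most $d$ and contains $\varphi$, hence $f$. It contains no $N_j$ with $N_j(\xi)\ne0$, since it would then contain the corresponding resultant. So $\mm\in\mathcal A_p$, and $\Phi_p\le0$. As $\Phi_p\le1$ for every $p$, we get $\Phi\le k^4/|\mathcal P|\le e^{-2h}/8$.

The lemma now follows from \eqref{cheb}, since $m\le C\log(2d)$. \eop

\subsubsection*{Step 7. Conclusion}

Let $\mathcal E'$ be the event that every $(k-1)\times k$ submatrix of $W(z)$ with $k\ge\al n$ is good. There are at most $4^n$ submatrices, and $\Lambda k\ge2n$. By Lemma \ref{unstr}, $\mathcal E'$ fails with probability at most $4^ne^{-2n}\le e^{-cn}$.

Let $d\le\log(\al n)$, and suppose that $\mathcal E$ and $\mathcal E'$ hold and $\deg v\le d$. Take $i$ and $(S,T)\in\mathcal L_i$ from Lemma \ref{stable}. Then the matrix $W'=W_{S\setminus\{i\},T}(z)$ is good, and $v$ is an admissible root, of degree at most $d$, of the nonzero polynomial $f=\pm\det W_{ST}(z)$.

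For each fixed $i$, condition on all the other rows. This determines $\mathcal L_i$ and all the matrices $W'$ above, and leaves the law of row $i$ unchanged. Lemma \ref{sieve} and \eqref{list} therefore give
\[
\PP(\deg v\le d)\le e^{-cn}+n\exp\Big(\frac{Cn\log\log n}{\log n}-\frac{c_3\al n}{d\log(2d)}\Big).
\]
If $d\le c_4\log n/(\log\log n)^2$, then for large $n$ we have $d\le\log(\al n)$ and $d\log(2d)\le c_4\log n/\log\log n$. For $c_4$ small enough, the last term is then at most $\exp(-c_3\al n/(2d\log(2d)))$. This proves Theorem \ref{t2}. \eop

\subsection{Proof of Theorem \ref{t3}}

If $b=0$ almost surely, then $\la=0$ and absorption never occurs. In that case $v_0=\val(g)\in\QQ$.

Otherwise, $B$ has no zero row and no zero column, except with probability $2n\PP(b=0)^n\le e^{-cn}$. We show that $v_\la$ is then rational. By collinearity, $(a_{ij},b_{ij})=(a_0,b_0)+M_{ij}(a_1,b_1)$ for some rational numbers $a_0,b_0,a_1,b_1$ and some rational matrix $M$. Put $m_+:=\val\,M$ and $m_-:=-\val(-M)$, which are rational. Then
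\[
\val\,W(z)=a_0-zb_0+(a_1-zb_1)\,m_\pm ,
\]
where the sign is that of $a_1-zb_1$, and either sign will do if this number is zero. Uniform strategies show that $m_+$ and $m_-$ lie between the least and the greatest of the row and column averages of $M$. So $b_0+b_1m_\pm$ lies between the least and the greatest of the row and column averages of $B$, and is positive. By Lemma \ref{zero}, $v_\la$ is one of the two rational numbers $(a_0+a_1m_\pm)/(b_0+b_1m_\pm)$. \eop

\section{Discussion}

\begin{itemize}
\item In the collinear case, $W(z)$ is an affine image of a single matrix game, and its value is piecewise affine in $z$. Theorem \ref{t2} says that, for independent entries with a fixed finitely supported rational law, this is the only way for rational values to survive as $n$ grows.
\item The logarithmic range of $d$ comes from the length \eqref{list} of the list of kernels, and so from the union bound in Lemma \ref{tall}. A sharper count of degenerate actions would shorten the list. Conjecture 1 would also seem to need an irreducibility theorem for the determinant of the kernel, since the bound in Lemma \ref{sieve} weakens as $d$ grows.
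\item With several non-absorbing states, the value solves a system of determinantal equations, one for each state. Does a similar dichotomy hold for random stochastic games with a fixed number of states and many actions?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AC26} A. Asadi and K. Chatterjee. Values of absorbing recursive games express all real algebraic numbers. arXiv:2609.11583, 2026.

\bibitem{AOB19} L. Attia and M. Oliu-Barton. A formula for the value of a stochastic game. \emph{Proc. Natl. Acad. Sci. USA}, 116:26435--26443, 2019.

\bibitem{BE98} J. Berg and A. Engel. Matrix games, mixed strategies, and statistical mechanics. \emph{Phys. Rev. Lett.}, 81:4999--5002, 1998.

\bibitem{BF68} D. Blackwell and T. S. Ferguson. The Big Match. \emph{Ann. Math. Statist.}, 39:159--163, 1968.

\bibitem{BVW10} J. Bourgain, V. H. Vu, and P. M. Wood. On the singularity probability of discrete random matrices. \emph{J. Funct. Anal.}, 258:559--603, 2010.

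\bibitem{BV19} E. Breuillard and P. P. Varj\'u. Irreducibility of random polynomials of large degree. \emph{Acta Math.}, 223:195--249, 2019.

\bibitem{CM26} R. Cosson and L. Massouli\'e. The value of random zero-sum games. arXiv:2601.07759, 2026.

\bibitem{E22} S. Eberhard. The characteristic polynomial of a random matrix. \emph{Combinatorica}, 42, 2022. arXiv:2008.01223.

\bibitem{H77} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{J04} J. Jonasson. On the optimal strategy in a random game. \emph{Electron. Commun. Probab.}, 9:132--139, 2004.

\bibitem{KKS95} J. Kahn, J. Koml\'os, and E. Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.}, 8:223--240, 1995.

\bibitem{kohlberg74} E. Kohlberg. Repeated games with absorbing states. \emph{Ann. Statist.}, 2:724--738, 1974.

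\bibitem{M10} K. Maples. Singularity of random matrices over finite fields. arXiv:1012.2372, 2010.

\bibitem{Mi74} M. Mignotte. An inequality about factors of polynomials. \emph{Math. Comp.}, 28:1153--1157, 1974.

\bibitem{OB21} M. Oliu-Barton. New algorithms for solving zero-sum stochastic games. \emph{Math. Oper. Res.}, 46:255--267, 2021.

\bibitem{OB23} M. Oliu-Barton. Absorbing games with irrational values. arXiv:2307.03570, 2023.

\bibitem{OBV23} M. Oliu-Barton and G. Vigeral. Absorbing games with irrational values. \emph{Oper. Res. Lett.}, 51:555--559, 2023.

\bibitem{OW} S. O'Rourke and P. M. Wood. Low-degree factors of random polynomials. arXiv:1608.01938, 2016.

\bibitem{RV08} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218:600--633, 2008.

\bibitem{shapley53} L. S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39:1095--1100, 1953.

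\bibitem{SS50} L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In \emph{Contributions to the Theory of Games, Vol. I}, pages 27--35. Princeton University Press, 1950.

\bibitem{TV06} T. Tao and V. Vu. On random $\pm1$ matrices: singularity and determinant. \emph{Random Structures Algorithms}, 28:1--23, 2006.

\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Z26} H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.

\end{thebibliography}

\end{document}
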